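# A Short Proof of Asymptotic Normality for Dyadic Regression with Sample Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the limit theorem of Sakamoto (2024) for a kernel-weighted estimator of panel dyadic regression with sample selection. All three cases of the theorem follow from one expansion. The expansion needs two lemmas: a central limit theorem, proved by deleting one node, and a bound on the effect of the first-step estimator. The original statement is false in some of the cases it covers. We give necessary and sufficient conditions for its second and third conclusions. Examples show that these conditions can fail, and that very small bandwidths require a more accurate first step.

**Keywords:** Dyadic Data, Sample Selection, Degeneracy, Stein's Method.

## 1. Introduction

Flows of trade or migrants are observed only between pairs that have formed a link. If link formation is correlated with the outcome, a regression on the observed pairs is biased. Sakamoto (2024), building on Kyriazidou (1997), removes the bias by differencing over time and using a kernel to select pairs whose selection index has barely changed. Theorem 1 of that paper has three parts: a normal limit at rate $\sqrt n$, a faster normal limit under degeneracy, and convergence to the bias term for large bandwidths.

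The original proof, the only one we know, uses six lemmas. It splits the score into three components and applies a different central limit theorem to each: Lyapunov's, Hall's (1984), and one for martingales. It handles the first step by Taylor expansions of up to third order.

This paper has two aims. The first is a simpler proof. A short calculation with one node removed shows that the whole score is asymptotically normal, whichever component dominates. For the first step, we write the kernel as a mixture of step functions and look only at the dyads that can cross a step. This also covers kernels with jumps at the ends of their support, which the original assumptions allow but a Taylor expansion does not. Beyond elementary probability, we use only Rosenthal's inequality and the classical maximal inequality for half-spaces, both for independent variables.

The second aim is to determine how much of the theorem is true, because **it cannot be proved exactly as printed**. Write $N=\binom n2$, let $h$ be the bandwidth, and let $k$ be the degree of smoothness.

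- Part (1) holds as stated when $Nh^{2k+3}$ has a positive limit.
- Parts (2) and (3) fail in some models. We prove each under a condition that is also necessary.
- When $Nh^{2k+3}\to0$, parts (1) and (2) can also fail because of the first step. Our proof covers the sharp range of bandwidths for a general first step, and every admissible bandwidth for a $\sqrt N$-consistent one.

This paper is related to the literature on normal limits under degeneracy. Graham, Niu, and Powell (2024) treat dyadic density estimation, where the interaction between two nodes' variables is negligible. Here it need not be. Chiang and Sasaki (2023) keep that term for two-way arrays, by combining a martingale argument with a conditional central limit theorem. Le Minh (2026) uses a de Jong theorem under a bounded-kurtosis condition, which shrinking kernel weights violate. These limit theorems do not address an estimated index.

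Our techniques are adapted from earlier work. Node deletion is an instance of Stein's (1972) method in the characteristic-function form of Tikhomirov (1980). Döbler and Peccati (2017) and Zhang (2022) apply Stein's method to degenerate and generalized U-statistics, and the quantity $G_{23}$ in our proof is the one in Hall's (1984) condition. Reducing a kernel of bounded variation to half-spaces follows Nolan and Pollard (1987). Splitting a dependent sum into independent pieces follows Janson (2004) and Usunier, Amini, and Gallinari (2005). We select the pieces by the random ordering used to prove the Caro–Wei bound (Alon and Spencer, 2016).

## 2. Model

### 2.1. Setup

The model and the numbering of the assumptions are those of Sakamoto (2024). For undirected dyads $ij$ among $n$ nodes and periods $t=1,2$,
$$
Y_{ijt}=W_{ijt}'\beta+\psi(A_i,A_j)+\epsilon_{ijt},\qquad
d_{ijt}=\mathbf 1\{R_{ijt}'\gamma+\varphi(B_i,B_j)\ge\eta_{ijt}\},
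$$
and $Y_{ijt}$ is observed only if $d_{ijt}=1$. Here $W_{ijt}=w(X_{it},X_{jt})$ and $R_{ijt}=r(Z_{it},Z_{jt})$, and $w,r,\psi,\varphi$ are symmetric. Let $\xi_i=(X_{i1},X_{i2},Z_{i1},Z_{i2},A_i,B_i)$ and $\xi=(\xi_1,\dots,\xi_n)$.

**Assumption 1.** The $\xi_i$ are i.i.d. The errors of dyad $ij$ are a function of shocks $(U_i,U_j,U_{ij})$. Given $\xi$, all shocks are independent, the law of $U_i$ depends only on $\xi_i$, and that of $U_{ij}$ only on $(\xi_i,\xi_j)$. These rules do not depend on the labels of the nodes.

Put $V_i=(\xi_i,U_i)$. The $V_i$ are i.i.d., and the dyads $12,\dots,1n$ are i.i.d. given $V_1$. Dyads with no nodes in common are mutually independent, both unconditionally and given $\xi$.

### 2.2. Identification

Let $\Delta$ denote period 1 minus period 2, and write
$$
T_{ij}=\Delta R_{ij}'\gamma,\qquad x_{ij}=d_{ij1}d_{ij2}\Delta W_{ij}.
$$

**Assumption 2.** Given $(\xi_i,\xi_j)$, swapping the two periods leaves the law of the errors of dyad $ij$ unchanged.

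**Assumption 3.** $E[x_{12}x_{12}'\mid T_{12}=0]$ is invertible.

Write $\Delta\epsilon_{ij}=\lambda_{ij}+\nu_{ij}$, where $\lambda_{ij}=E[\Delta\epsilon_{ij}\mid d_{ij1}d_{ij2}=1,\xi_i,\xi_j]$. Then
$$
E[x_{ij}\nu_{ij}\mid\xi]=0. \tag{2.1}
$$
Assumption 2 makes the selection effect $\lambda_{ij}$ vanish at $T_{ij}=0$, and Assumption 3 then identifies $\beta$.

### 2.3. Estimation

Let $h=h_n$, let $K_h(t)=K(t/h)/h$, and let $\hat\gamma_n$ estimate $\gamma$. The estimator $\hat\beta_n$ regresses $\Delta Y_{ij}$ on $\Delta W_{ij}$ with weights $d_{ij1}d_{ij2}K_h(\Delta R_{ij}'\hat\gamma_n)$. Thus
$$
\hat\beta_n-\beta=\hat S_{WW}^{-1}(\hat S_{W\lambda}+\hat S_{W\nu}),
$$
where
$$
(\hat S_{WW},\hat S_{W\lambda},\hat S_{W\nu})=\frac1N\sum_{i<j}(x_{ij}x_{ij}',\ x_{ij}\lambda_{ij},\ x_{ij}\nu_{ij})\,K_h(\Delta R_{ij}'\hat\gamma_n).
$$
We drop the hats when $\gamma$ replaces $\hat\gamma_n$.

## 3. Asymptotic Analysis

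### 3.1. Regularity Conditions

Fix an integer $k\ge2$ and an interval $J=(-\kappa_0,\kappa_0)$. The smoothness and boundedness conditions in Assumptions 4–6 are imposed on $J$ or $J^2$.

**Assumption 4.** The pair $(T_{12},T_{13})$ has a density $f_2$.

1. $f_2$ has $k$ bounded continuous derivatives and is bounded away from zero.
2. The density of the pair given $(V_2,V_3)$ is almost surely continuous and bounded.
3. The density $f$ of $T_{12}$ is bounded away from zero.
4. The density $f(\cdot\mid V_1)$ of $T_{12}$ given $V_1$ is continuous and bounded.

**Assumption 5.** $E[\epsilon_{121}\mid\eta_{121}\le w_1,\eta_{122}\le w_2,\xi_1,\xi_2]$ is differentiable in $(w_1,w_2)$.

As in the original, this assumption enters only through the factorization $\lambda_{ij}=\Lambda_{ij}T_{ij}$, which defines $\Lambda_{ij}$ almost surely.

**Assumption 6.**

1. $E[\|\Delta W_{12}\|^8+\nu_{12}^8+\|\Delta R_{12}\|^6+\Lambda_{12}^6\mid T_{12}=t,V_1]$ is bounded.
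2. The following are continuous and bounded, and $M_0,M_2$ are positive definite:
$$
\begin{gathered}
M_0(t)=E[x_{12}x_{12}'\mid T_{12}=t],\qquad M_2(t)=E[x_{12}x_{12}'\nu_{12}^2\mid T_{12}=t],\\
M_1(s,t)=E[x_{12}x_{13}'\nu_{12}\nu_{13}\mid T_{12}=s,T_{13}=t].
\end{gathered}
$$
3. $g(t)=E[x_{12}\Lambda_{12}\mid T_{12}=t]f(t)$ has $k$ bounded continuous derivatives.
4. So does $g_{V_1}(t)=E[x_{12}\nu_{12}\mid T_{12}=t,V_1]f(t\mid V_1)$.

As in the original proofs, the bounds conditional on $V_1$ hold almost surely with nonrandom constants. We never use Assumption 4(2), which rules out additive indices $T_{ij}=z_i+z_j$.

**Assumption 7.** $E[\|\Delta W_{12}\|^8+\|\Delta R_{12}\|^8+\Lambda_{12}^6+\nu_{12}^6]<\infty$.

**Assumption 8.** $K$ is bounded, vanishes off $[-\kappa,\kappa]$, and has three bounded continuous derivatives on $(-\kappa,\kappa)$. Also $\int K=1$ and $\int u^jK(u)\,du=0$ for $1\le j\le k$.

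**Assumption 9.** $h\to0$ and $nh\to\infty$.

**Assumption 10.** $\hat\gamma_n-\gamma=o_p((Nh)^{-1/2})$.

### 3.2. Asymptotic Normality

The limits involve
$$
\begin{aligned}
\Sigma_{WW}&=f(0)M_0(0),&\Sigma_{W\lambda}&=\frac{g^{(k)}(0)}{k!}\int u^{k+1}K(u)\,du,\\
\Sigma_{W\nu,1}&=4f_2(0,0)M_1(0,0),&\Sigma_{W\nu,2}&=f(0)M_2(0)\int K^2.
\end{aligned}
$$
Fix $c\ne0$. Put $c_W=\Sigma_{WW}^{-1}c$ and $\sigma_j^2=c_W'\Sigma_{W\nu,j}c_W$, so that $\sigma_2^2>0$. For large $n$, define $c_n=(ES_{WW})^{-1}c$ and
$$
\omega_n^2=4\operatorname{Var}\big(E[c_n'x_{12}\Delta\epsilon_{12}K_h(T_{12})\mid V_1]\big),\qquad
s_n^2=\frac{\omega_n^2}{n}+\frac{\sigma_2^2}{Nh}.
$$
The accuracy we need from the first step is
$$
\hat\gamma_n-\gamma=o_p(\sqrt n\,h\,s_n). \tag{F}
$$

**Theorem 1.** *Let Assumptions 1–10 hold. Then $\omega_n^2\to\sigma_1^2$, and (F) holds automatically if $\liminf Nh^{2k+3}>0$. Under (F),*
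$$
c'(\hat\beta_n-\beta)=h^{k+1}\{c_W'\Sigma_{W\lambda}+o_p(1)\}+s_n\mathcal Z_n,\qquad \mathcal Z_n\to_d\mathcal N(0,1). \tag{3.1}
$$
*In particular, let $\bar h\in[0,\infty)$, and assume (F) in parts (1) and (2) if $\bar h=0$.*

1. *If $Nh^{2k+3}\to\bar h$ and $\sigma_1^2>0$, then*
$$\sqrt n\,c'(\hat\beta_n-\beta)\to_d\mathcal N(0,\sigma_1^2).$$
2. *If $Nh^{2k+3}\to\bar h$ and $\sigma_1^2=0$, then*
$$\sqrt{Nh}\,c'(\hat\beta_n-\beta)\to_d\mathcal N\big(\bar h^{1/2}c_W'\Sigma_{W\lambda},\,\sigma_2^2\big)$$
*if and only if $nh\,\omega_n^2\to0$.*
3. *If $Nh^{2k+3}\to\infty$ and $nh^{2k}\to\infty$, then*
$$h^{-(k+1)}(\hat\beta_n-\beta)\to_p\Sigma_{WW}^{-1}\Sigma_{W\lambda}$$
*if and only if $\Sigma_{W\nu,1}=0$ or $nh^{2k+2}\to\infty$.*

Sakamoto's theorem asserts these three limits without (F) and without the two "if and only if" conditions. The version dated July 2024 requires $\bar h>0$, and requires $nh^{2k+2}\to\infty$ in part (3). Parts (1) and (3) of that version therefore hold exactly as stated.

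The conditions in Theorem 1 can be checked as follows.

**Proposition 1.** *Let Assumptions 1–10 hold.*

*(a) Condition (F) holds in each of three cases: $\liminf nh^2>0$; $\sigma_1^2>0$ and $\liminf Nh^3>0$; or $\hat\gamma_n-\gamma=O_p(N^{-1/2})$.*

*(b) In part (2), $nh\,\omega_n^2\to0$ if $M_0(t)f(t)$ and $E[x_{12}\Lambda_{12}\mid T_{12}=t,V_1]f(t\mid V_1)$ have $k$ uniformly bounded derivatives on $J$.*

## 4. Counterexamples

Each example satisfies Assumptions 1–10 and contradicts the original statement. Take $k=2$ and
$$
K(u)=\tfrac{105}{64}(1-3u^2)(1-u^2)^2\mathbf 1\{|u|\le1\},\qquad\text{for which}\quad\int|u|K(u)\,du=\tfrac{35}{256}\neq0.
$$

Let $\zeta_i$ be uniform on the unit sphere of $\mathbb R^5$ and let $\theta_i$ be a uniform random sign, all independent. Set $X_{i1}=Z_{i1}=(\zeta_i,\theta_i)$, and set the fixed effects and all second-period regressors to zero. Put
$$
T_{ij}=\zeta_i'\zeta_j-\tfrac12,\qquad\theta_{ij}=\theta_i\theta_j,\qquad\Delta R_{ij}=(T_{ij},\theta_{ij})',\qquad\gamma=(1,0)'.
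$$
Given $V_1$, the index $T_{12}$ has density $f(t)=\frac34\{1-(t+\frac12)^2\}_+$ and $\theta_{12}$ is an independent uniform sign. Hence $f_2(s,t)=f(s)f(t)$. Given $(V_2,V_3)$, the pair $(T_{12},T_{13})$ is almost surely an invertible affine image of a vector with density proportional to $(1-\|z\|^2)_+^{1/2}$. So Assumption 4 holds.[^1]

[^1]: The bound in Assumption 4(2) depends on $(V_2,V_3)$, as it must in every model. Let $p=P(|T_{12}|<\kappa_0/2)>0$ and let $\varepsilon>0$ be small. By separability of $L^2$, with positive probability both $P(|T_{12}|<\kappa_0/2\mid V_2)\ge p$ and $E[(T_{12}-T_{13})^2\mid V_2,V_3]\le\varepsilon^3$. A diagonal strip of area $2\kappa_0\varepsilon$ then has conditional probability at least $p-\varepsilon$.

Unless stated otherwise, $\hat\gamma_n=\gamma$, $\eta_{ijt}=-2$, and $\epsilon_{ijt}=U_{it}+U_{jt}$ with independent uniform signs $U_{it}$. Then every dyad is observed and $\lambda_{ij}=0$. In each example $\Delta W_{ij}$ is a bounded function of $(T_{ij},\theta_{ij})$, and $\bar w=E[\Delta W_{12}\mid T_{12},V_1]$ is constant. Consequently
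$$
g=0,\qquad g_{V_1}=\bar w\,\Delta U_1f,\qquad M_1=2\bar w\bar w',\qquad M_2=4M_0,
$$
and Assumptions 1–8 hold whenever $M_0$ is continuous and positive definite.

**Example 1 (part (3)).** Take $\Delta W_{ij}=1$ and $h=n^{-1/5}$. Then $Nh^7\to\infty$ and $nh^4\to\infty$. However, $\Sigma_{W\nu,1}>0$ and $nh^6\to0$, so the conclusion of part (3) fails.

**Example 2 (part (2), selection effect).** Take $\Delta W_{ij}=1$ and $h=N^{-1/7}$. Drop the node shocks, let the $\eta_{ijt}$ be i.i.d. uniform on $[-2,2]$, and put
$$\epsilon_{ijt}=(\theta_i+\theta_j)\operatorname{sgn}(T_{ij})\,\eta_{ijt}.$$
Assumption 1 holds with $U_{ij}$ equal to the error vector. Assumptions 2 and 5 hold because the $\eta_{ijt}$ are i.i.d. and $E[\eta\mid\eta\le w]=(w-2)/2$. This formula also gives $\lambda_{ij}=(\theta_i+\theta_j)|T_{ij}|/2$. Assumption 6 holds with $g=g_{V_1}=M_1=0$ and
$$
M_0(t)=\frac{t+2}{8},\qquad M_2(t)=M_0(t)\,\frac{(t+2)^2+4}{6}.
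$$
The conditional mean in the definition of $\omega_n$ is $\frac12c_n\theta_1\int|t|M_0(t)f(t)K_h(t)\,dt$. Hence $\omega_n\asymp h$ and $nh\,\omega_n^2\asymp n^{1/7}$. Although $\sigma_1^2=0$, (3.1) shows that $\sqrt{Nh}(\hat\beta_n-\beta)$ is not even bounded in probability. The original proof of Lemma 2 treats a variance bound of order $nh^3$ as vanishing.

**Example 3 (part (2), matrix inverse).** Take $\Delta W_{ij}=(1+\theta_{ij}|T_{ij}|,\ \theta_{ij})'$, $c=(0,1)'$ and $h=N^{-1/7}$. Then
$$
\bar w=\begin{pmatrix}1\\0\end{pmatrix},\qquad M_0(t)=\begin{pmatrix}1+t^2&|t|\\|t|&1\end{pmatrix},\qquad\sigma_1^2=0.
$$
The off-diagonal entry of $ES_{WW}$ has exact order $h$. So $\omega_n\asymp|c_n'\bar w|\asymp h$, and the same failure occurs. The original proof of Lemma 3 uses a rate for $S_{WW}-\Sigma_{WW}$ that continuity of $M_0$ does not supply.

**Example 4 (parts (1) and (2), $\bar h=0$).** Let $h$ satisfy Assumption 9, and let $\hat\gamma_n=(1,-\delta)'$ be nonrandom.

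Suppose $Nh^3\to0$. Take $\delta=2h$, which satisfies Assumption 10, and $\Delta W_{ij}=1-\theta_{ij}\operatorname{sgn}T_{ij}$. Then $M_0=2$ and $\sigma_1^2>0$. Every dyad with nonzero weight has $\operatorname{sgn}T_{ij}=\theta_{ij}$. Thus $\hat S_{WW}=0$ and the estimator does not exist.

Suppose $nh^2\to0$. We can then choose $\delta$ with $\sqrt{h/n}\ll\delta\ll\min\{h,(Nh)^{-1/2}\}$. Take $\Delta W_{ij}=\theta_{ij}\operatorname{sgn}T_{ij}$, so that $M_0=1$, $\omega_n=0$ and $\hat S_{WW}\to_pf(0)$. Given $V_1$, the summand of $\hat S_{W\nu}$ has mean
$$
\frac{\Delta U_1}{2}\int\operatorname{sgn}(u)\{K(u-\delta/h)-K(u+\delta/h)\}f(hu)\,du
=\Delta U_1\{2f(0)K(0)+o(1)\}\frac\delta h.
$$
By Lemma 1 of the Appendix, $\hat S_{W\nu}$ is asymptotically normal on the scale $\delta/(\sqrt n\,h)\gg(Nh)^{-1/2}$. So the limit in part (2) fails.

Both bandwidth thresholds in Proposition 1(a) are therefore sharp. We do not claim that (F) is necessary in each individual model.

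## 5. Conclusion

The three limits of Sakamoto's estimator are three readings of the expansion (3.1). The expansion also shows what the degenerate limit requires. The variance $\omega_n^2$ of the Hájek projection must vanish faster than $1/(nh)$, which it does under the smoothness condition of Proposition 1(b).

## Appendix A. Proofs

Throughout, $n$ is large and $C$ denotes a nonrandom constant independent of $n$.

### Proof of Theorem 1

Let $F_{ij}$ be a real symmetric function of the variables of dyad $ij$, possibly depending on $n$, and let $\bar F=N^{-1}\sum_{i<j}F_{ij}$. Put $\ell_i=E[F_{ij}\mid V_i]-E\bar F$ and $Q_{ij}=F_{ij}-E\bar F-\ell_i-\ell_j$. Since $E[Q_{ij}\mid V_i]=0$, all these terms are uncorrelated, and
$$
\bar F-E\bar F=\frac2n\sum_i\ell_i+\frac1N\sum_{i<j}Q_{ij},\qquad
\operatorname{Var}\bar F=\frac{4E\ell_1^2}{n}+\frac{EQ_{12}^2}{N}. \tag{A.1}
$$
In particular, $\operatorname{Var}\bar F=O(1/n)$ if
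$$
E[|F_{12}|^p\mid V_1]\le Ch^{1-p},\qquad p=1,2,3. \tag{A.2}
$$
We use two lemmas, proved below.

**Lemma 1.** *Under Assumptions 1 and 9, suppose that (A.2) holds and $hEF_{12}^2\to\sigma^2>0$. Then*
$$
\Big(\frac{4E\ell_1^2}{n}+\frac{\sigma^2}{Nh}\Big)^{-1/2}(\bar F-E\bar F)\to_d\mathcal N(0,1).
$$

**Lemma 2.** *Under Assumptions 1–9, suppose that $P(\|\hat\gamma_n-\gamma\|\le\delta)\to1$ for a nonrandom sequence $0<\delta\le\min\{h,n^{-1/2}\}$. Then*
$$
\hat S_{WW}-S_{WW}=O_p\Big(\frac\delta h\Big),\quad
\hat S_{W\lambda}-S_{W\lambda}=O_p(\delta),\quad
\hat S_{W\nu}-S_{W\nu}=O_p\Big(\frac{\sqrt\delta}{nh}+\frac{\delta}{\sqrt n\,h}\Big).
$$

*Step 1: Moments.* Let $P_{12}=\|x_{12}\|^{\alpha_1}|\nu_{12}|^{\alpha_2}|\Lambda_{12}|^{\alpha_3}\|\Delta R_{12}\|^{\alpha_4}$, with nonnegative exponents satisfying $(\alpha_1+\alpha_2)/8+(\alpha_3+\alpha_4)/6\le1$. Hölder's inequality and Assumptions 4(4) and 6(1) give
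$$
E[P_{12}\,\phi(T_{12})\mid V_1]\le C\int\phi\qquad\text{for every }\phi\ge0\text{ vanishing off }J. \tag{A.3}
$$
Hence (A.2) holds for every entry of the summands of $S_{WW}$ and of $S=S_{W\lambda}+S_{W\nu}$.

The density $f=Ef(\cdot\mid V_1)$ is continuous on $J$, so $ES_{WW}\to\Sigma_{WW}$ and $c_n\to c_W$. By (2.1), Taylor's formula for $g$, and the vanishing moments of $K$,
$$
ES=h\int u\,g(hu)K(u)\,du=h^{k+1}\{\Sigma_{W\lambda}+o(1)\}.
$$
Thus $S_{WW}-ES_{WW}=O_p(n^{-1/2})$ and $S=O_p(h^{k+1}+n^{-1/2})$.

*Step 2: The score.* Take $F_{ij}=c_n'x_{ij}\Delta\epsilon_{ij}K_h(T_{ij})$, so that $\bar F=c_n'S$. On the support of the kernel, $|\lambda_{12}|\le\kappa h|\Lambda_{12}|$. Therefore (A.3) and Assumptions 6(2) and 6(4) give
$$
hEF_{12}^2\to\sigma_2^2,\qquad E[F_{12}\mid V_1]=c_n'g_{V_1}(0)+O(h), \tag{A.4}
$$
with a uniform remainder. By Lemma 1, $c_n'(S-ES)/s_n\to_d\mathcal N(0,1)$.

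By (2.1) and conditional independence given $V_1$,
$$
Eg_{V_1}(t)=0,\qquad E[g_{V_1}(s)g_{V_1}(t)']=f_2(s,t)M_1(s,t)
$$
almost everywhere on $J$ and $J^2$, and hence at the origin by continuity. So $\Sigma_{W\nu,1}=4\operatorname{Var}g_{V_1}(0)$, and (A.4) gives $\omega_n^2\to\sigma_1^2$.

*Step 3: The expansion.* Put $\rho_n=\sqrt n\,s_n$. This sequence is bounded, and $n^{-1/2}=o(\rho_n)$. By Assumption 10 and (F), Lemma 2 applies with some $\delta=o(\min\{(Nh)^{-1/2},h\rho_n\})$. Together with Step 1, it gives
$$
\hat S_{WW}=ES_{WW}+o_p(\rho_n),\qquad\hat S_{W\lambda}+\hat S_{W\nu}=S+o_p(s_n).
$$
Consequently
$$
c'(\hat\beta_n-\beta)=\{c_n+o_p(\rho_n)\}'\{S+o_p(s_n)\}=c_n'S+o_p(h^{k+1}+s_n).
$$
Steps 1 and 2 now give (3.1). Moreover,
$$
\sqrt n\,h\,s_n\ge\sigma_2\sqrt{nh^2}\,(Nh)^{-1/2}. \tag{A.5}
$$
If $\liminf Nh^{2k+3}>0$, then $nh^2\to\infty$, and (F) follows from Assumption 10.

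*Step 4: Conclusion.* In part (1), $\sqrt n\,s_n\to\sigma_1$ and $nh^{2k+2}=Nh^{2k+3}\cdot n/(Nh)\to0$, so (3.1) gives the limit.

In part (2), $\sqrt{Nh}\,h^{k+1}\to\bar h^{1/2}$. By (3.1), the stated limit holds exactly when $Nhs_n^2=\frac12(n-1)h\omega_n^2+\sigma_2^2$ tends to $\sigma_2^2$.

In part (3), the stated limit holds exactly when $s_n=o(h^{k+1})$ for every $c$. Since $Nh^{2k+3}\to\infty$, this means $\omega_n^2=o(nh^{2k+2})$ for every $c$. If $\Sigma_{W\nu,1}\ne0$, then some $c$ has $\sigma_1^2>0$, and the condition is equivalent to $nh^{2k+2}\to\infty$. If $\Sigma_{W\nu,1}=0$, then $g_{V_1}(0)=0$ almost surely. So $\omega_n=O(h)$ by (A.4), and $nh^{2k}\to\infty$ suffices. ∎

### Proof of Proposition 1

(a) The first and third cases follow from (A.5), whose right side equals $\sigma_2\sqrt{nh}\,N^{-1/2}$. In the second, $\sqrt n\,hs_n\sim\sigma_1\sqrt{Nh^3}\,(Nh)^{-1/2}$.

(b) Taylor's formula and the vanishing moments of $K$ give $c_n=c_W+O(h^k)$ and improve the remainder in (A.4) to $O(h^k)$. Since $\sigma_1^2=0$, we have $c_W'g_{V_1}(0)=0$ almost surely. Thus $\omega_n=O(h^k)$, and $nh\,\omega_n^2=O(\sqrt{Nh^{2k+3}}\,h^{k-1/2})\to0$. ∎

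### Proofs of Lemmas

#### Proof of Lemma 1

By (A.2), $\ell_1$ and $E\bar F$ are bounded. So $Q_{12}$ also satisfies (A.2), and $hEQ_{12}^2\to\sigma^2$. By (A.1), we may normalize by $s=(\operatorname{Var}\bar F)^{1/2}$, which satisfies $1/s\le Cn\sqrt h$. Put
$$
a_i=\frac{2\ell_i}{ns},\qquad q_{ij}=\frac{Q_{ij}}{Ns},\qquad b_i=\sum_{j\ne i}q_{ij},\qquad
\mathcal Z=\frac{\bar F-E\bar F}{s}=\sum_i\Big(a_i+\frac{b_i}2\Big).
$$
Then
$$
|a_1|\le C\sqrt h,\qquad nEa_1^2\le1,\qquad E[|q_{12}|^p\mid V_1]\le Cn^{-p}h^{1-p/2}\quad(p=1,2,3). \tag{A.6}
$$
Let $\mathcal G$ be generated by the nodes $2,\dots,n$ and the dyads among them. Then $\mathcal Z^\circ=\mathcal Z-a_1-b_1$ is $\mathcal G$-measurable, and $E[a_1\mid\mathcal G]=E[b_1\mid\mathcal G]=0$.

*Step 1: One node contributes little.* For independent centered $Y_j$, Rosenthal's (1970) inequality states that
$$E\Big|\sum Y_j\Big|^3\le C\Big\{\sum E|Y_j|^3+\Big(\sum EY_j^2\Big)^{3/2}\Big\}.$$
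Applying it to $b_1$ given $V_1$, and using (A.6),
$$
nE(|a_1|+|b_1|)^3\le C\big(\sqrt h+n^{-1}h^{-1/2}+n^{-1/2}\big)\to0.
$$

*Step 2: Its conditional variance is stable.* Define $H_j=E[a_1q_{1j}\mid V_j]$ and $G_{jl}=E[q_{1j}q_{1l}\mid V_j,V_l]$, and let
$$
\Gamma=nE\big[(a_1+\tfrac12b_1)(a_1+b_1)\mid\mathcal G\big]
=nEa_1^2+\frac{3n}2\sum_{j\ge2}H_j+\frac n2\sum_{j,l\ge2}G_{jl}.
$$
Its mean is $nEa_1^2+NEq_{12}^2=1$. We bound its variance by (A.6) and the Cauchy–Schwarz inequality.

- The $H_j$ are i.i.d., and $H_2^2\le E[|q_{12}|\mid V_2]\,E[a_1^2|q_{12}|\mid V_2]$. So $EH_2^2\le Ch/n^3$.
- The $G_{jj}$ are i.i.d. and bounded by $C/n^2$.
- The $G_{jl}$ with $j<l$ are uncorrelated, since $E[G_{23}\mid V_2]=0$. Also $|G_{23}|\le(G_{22}G_{33})^{1/2}\le C/n^2$ and $E|G_{23}|\le E|q_{12}q_{13}|\le Ch/n^2$. So $EG_{23}^2\le Ch/n^4$.

Hence $\operatorname{Var}\Gamma\le C(h+1/n)\to0$.

*Step 3: Conclusion.* Let $\phi_n(t)=Ee^{\mathrm it\mathcal Z}$. By symmetry among the nodes,
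$$
\phi_n'(t)=\mathrm i\,nE\big[(a_1+\tfrac12b_1)\,e^{\mathrm it\mathcal Z^\circ}e^{\mathrm it(a_1+b_1)}\big].
$$
Expand the last factor to first order and condition on $\mathcal G$. The constant term contributes zero, and the remainder tends to zero by Step 1. By Step 2 and $E|\mathcal Z-\mathcal Z^\circ|\to0$,
$$
\phi_n'(t)=-tE[\Gamma e^{\mathrm it\mathcal Z^\circ}]+o(1)=-t\phi_n(t)+o(1),
$$
uniformly for bounded $t$. Integrating $(e^{t^2/2}\phi_n(t))'=o(1)$ from $0$ gives $\phi_n(t)\to e^{-t^2/2}$. ∎

#### Proof of Lemma 2

We use the maximal inequality for Vapnik–Chervonenkis classes (Pollard, 1990, Sections 4 and 7) in the following form. For fixed points $r_1,\dots,r_m$ of a Euclidean space and independent centered random vectors $Y_1,\dots,Y_m$,
$$
E\sup_H\Big\|\sum_{l:\,r_l\in H}Y_l\Big\|\le C\Big(\sum_lE\|Y_l\|^2\Big)^{1/2}. \tag{A.7}
$$
Here $H$ ranges over half-spaces, and $C$ depends only on the dimensions.

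*Step 1: Reduction to one threshold.* By Assumption 8, $K(v)=\int\mathbf 1\{v\in L\}\,\mu(dL)$ for a finite signed measure $\mu$ on half-lines $L=(u,\infty)$ or $[u,\infty)$ with $|u|\le\kappa$. This measure has density $K'(u)$ for $|u|<\kappa$, and at most four atoms at $u=\pm\kappa$.

Write $e$ for a dyad. Since $N\delta^8E\|\Delta R_{12}\|^8\to0$, with probability tending to one we have
$$\|\hat\gamma_n-\gamma\|\le\delta\qquad\text{and}\qquad\kappa h+\delta\max_e\|\Delta R_e\|<\kappa_0.$$
On this event, replacing $\gamma$ by $\hat\gamma_n$ can change $\mathbf 1\{\Delta R_e'\gamma/h\in L\}$ only if
$$
\chi_e=\mathbf 1\{|T_e-uh|\le\delta\|\Delta R_e\|,\ T_e\in J\}
$$
equals one. So, for any dyadic variable $Y_e$,
$$
\Big\|\frac1N\sum_eY_e\{K_h(\Delta R_e'\hat\gamma_n)-K_h(T_e)\}\Big\|\le\frac2{Nh}\int\Psi_u(Y)\,d|\mu|, \tag{A.8}
$$
where $\Psi_u(Y)=\sup_H\|\sum_{e:\,\Delta R_e\in H}\chi_eY_e\|$. It remains to bound $E\Psi_u(Y)$ uniformly in $u$.

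*Step 2: Few dyads can cross.* We have
$$
\chi_{12}\le\frac{1+\|\Delta R_{12}\|^2}{1+(T_{12}-uh)^2/\delta^2}\,\mathbf 1\{T_{12}\in J\}.
$$
Hence (A.3) gives
$$
E[P_{12}\chi_{12}\mid V_1]\le C\delta \tag{A.9}
$$
when $P_{12}$ is any of $1$, $\|x_{12}\|^2$, $\|x_{12}\|^2\nu_{12}^2$, or $\|x_{12}\||\Lambda_{12}|(\kappa+\|\Delta R_{12}\|)$. If $\chi_e=1$, then $|\lambda_e|\le h|\Lambda_e|(\kappa+\|\Delta R_e\|)$, because $\delta\le h$. The triangle inequality now gives $E\Psi_u(xx')\le CN\delta$ and $E\Psi_u(x\lambda)\le CNh\delta$. With (A.8) and Markov's inequality, this proves the first two claims.

*Step 3: Cancellation for $Y=x\nu$.* Condition on $\xi$, which fixes the points $\Delta R_e$ and the graph $\mathcal B=\{e:\chi_e=1\}$. Let $m_e$ count the edges of $\mathcal B$ that share a node with $e$, including $e$. Order $\mathcal B$ uniformly at random, and let $\mathcal M$ consist of the edges that precede all their neighbors. Each $e\in\mathcal B$ lies in $\mathcal M$ with probability $1/m_e$, so for every $H$,
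$$
\sum_{e\in\mathcal B:\,\Delta R_e\in H}Y_e=E_{\mathcal M}\sum_{e\in\mathcal M:\,\Delta R_e\in H}m_eY_e.
$$
No two edges of $\mathcal M$ share a node. Given $\xi$ and $\mathcal M$, the terms on the right are therefore independent, and they are centered by (2.1). By (A.7) and Jensen's inequality,
$$
\{E\Psi_u(Y)\}^2\le CE\sum_{e\in\mathcal M}m_e^2\|Y_e\|^2=CE\sum_{e\in\mathcal B}m_e\|Y_e\|^2.
$$
Counting neighbors, the last expectation is
$$
NE[\chi_{12}\|Y_{12}\|^2]+2N(n-2)E[\chi_{12}\|Y_{12}\|^2\chi_{13}]\le CN(\delta+n\delta^2),
$$
by (A.9) and conditional independence given $V_1$. Substituting in (A.8) proves the third claim. ∎
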